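# On-Batch Early Stopping Does Not Suffice for a Trajectory Trust Region: Sharp Bounds for Affine Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouftini and Benzaouia [2026] stop Proximal Policy Optimization (PPO) when an estimate of the trajectory KL divergence crosses a threshold $\delta$, which they scale logarithmically with the number $N$ of trajectories. The estimate is computed on the batch used for training. We determine how far the true divergence can then be from $\delta$. Our results are asymptotic. They concern full-batch gradient ascent with small steps on policies that are affine in $d$ parameters, while all ratios stay inside the clipping range.

On a one-state problem with a long horizon and large $d\gg N\delta$, their algorithm stops at divergence about $2d/N$, however small $\delta$ is. We then show how much a better rule can achieve. Suppose the batch consists of $n$ independent segments and $d\ll n^2$. Monitoring the exact KL at the visited states limits the overshoot of every fixed quantile of the segment divergence to a factor of order $1+d/n$, with no assumption on features or rewards. We prove a matching lower bound for all rules that observe the policy only at visited states, and show that no such guarantee exists when $d\gg n^2$.

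## 1 INTRODUCTION

Policy gradient methods save samples by taking many optimization steps on each batch. Trust region methods [Schulman et al., 2015] make this reuse safe by limiting the divergence from the policy that collected the data. PPO [Schulman et al., 2017] has no explicit limit, so implementations often monitor the divergence and stop early [Achiam, 2018, Dossa et al., 2021].

Bouftini and Benzaouia [2026] let such a rule govern the entire update. The sample size needed for importance sampling [Chatterjee and Diaconis, 2018] suggests a budget of about $\ln N$ for the forward trajectory KL. Under clipping and regularity assumptions, they convert this into a budget for the reverse KL, which can be estimated from the batch.

Their estimate is unbiased for a policy chosen before the batch is seen. The policy being tested, however, was fitted to that batch. In this work, we ask which trust region the rule actually enforces, and how much any rule of its kind could improve on it.

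Our contributions, for affine policies inside the clipping range, are as follows:

- We find the exact range of true divergences at which their rule can stop in the long-horizon limit. Their algorithm attains both ends on one-state problems that satisfy all their assumptions (Theorems 1 and 3).
- We show that the rule can fail even when the gradient direction is estimated with vanishing error. Without mixing, the overshoot can cause a loss of return linear in the horizon (Theorem 3 and Corollary 1).
- We prove a distribution-free overshoot bound of order $1+d/n$ for the exact on-batch KL, in quantile form. It holds for $d\ll n^2$, far beyond the range of uniform convergence (Theorem 2).
- We show that neither this factor nor this range can be improved by a rule that sees the policy only on the batch (Theorem 4).

## 2 BACKGROUND AND NOTATION

Consider a finite episodic Markov decision process (MDP) with horizon $T$ and expected return $J$. A behavior policy $\pi$ collects $N$ independent trajectories. We study *affine* policy classes

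$$\pi_\theta(a|s)=\pi(a|s)\big(1+\langle\theta,\psi(s,a)\rangle\big),\qquad \theta\in\mathbb R^d,\qquad \mathbb E_{a\sim\pi}\psi(s,a)=0.$$

These include the direct tabular parametrization and the linearization of any smooth one. Fix a clipping range $\epsilon\le 1/2$, and call $\theta$ *admissible* if $|\langle\theta,\psi\rangle|<\epsilon$ everywhere.

Let $h(u)=u-\ln(1+u)$. For $|u|\le1/2$,

$$u^2/3\le h(u)\le u^2,\qquad h(u)=\tfrac12u^2(1+O(u)).\tag{1}$$

The KL divergence at state $s$ is $\mathrm{kl}_s(\theta)=\mathbb E_{a\sim\pi}h(\langle\theta,\psi(s,a)\rangle)$. The trajectory divergence is

$$D(\theta):=D_{\rm KL}(P^\pi\|P^{\pi_\theta})=\mathbb E_\pi\sum_t\mathrm{kl}_{s_t}(\theta).$$

By *Algorithm 1* we mean that of Bouftini and Benzaouia. It runs full-batch gradient ascent on the clipped surrogate from $\theta=0$, and stops when

$$\widehat D(\theta):=\frac1N\sum_{\rm batch}\ln\frac{\pi(a|s)}{\pi_\theta(a|s)}>\delta .$$

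Their analysis assumes bounded ratios, geometric mixing, stable state marginals, a long horizon, and the *max-to-average condition*

$$\max_s \mathrm{kl}_s(\theta)\le C_{\max}D(\theta)/T.\tag{2}$$

At every admissible $\theta$, the gradient of the clipped surrogate is $G/(NT)$, where

$$G:=\sum_{\rm batch}\hat A\,\psi(s,a)$$

and $\hat A$ denotes the advantage estimates. The iterates therefore follow the ray through $G$ as long as they are admissible. We work in the limit of small learning rates, so the ray is traversed continuously and no overshoot is caused by a large last step.

An MDP *restarts every $\tau$ steps*, with $\tau$ dividing $T$, if the state is redrawn from the initial law at those times. The batch then consists of $n=NT/\tau$ independent, identically distributed *segments*. Every episodic MDP qualifies with $\tau=T$.

We write $a\ll b$ for $a/b\to0$, and use $O_P,o_P$ for bounds in probability. "With high probability" means with probability tending to one. All proofs are in Appendix A.

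## 3 METHODOLOGY

### 3.1 WHAT THE SAMPLED CRITERION CERTIFIES

Define the trajectory Fisher matrix, the mean score, and its normalized size:

$$F:=\mathbb E_\pi\sum_t\psi\psi^\top,\qquad Z:=\frac1N\sum_{\rm batch}\psi,\qquad X:=N\,Z^\top F^{+}Z .$$

Scores are martingale differences, so $\mathbb E X=\operatorname{rank}F\le d$. The statistic splits as

$$\widehat D(\theta)=\widehat K(\theta)-\langle\theta,Z\rangle,\qquad \widehat K(\theta):=\frac1N\sum_{\rm batch}h(\langle\theta,\psi\rangle).\tag{3}$$

The linear term has mean zero for fixed $\theta$, but the gradient can be correlated with $Z$. Put $D_2(\theta):=\frac12\theta^\top F\theta$ and $b:=\langle\theta,Z\rangle/(2\sqrt{D_2(\theta)})$. The number $b$ is constant along each ray.

**Lemma 1.** *Suppose $\widehat D(\theta)=\delta>0$, and that $D/D_2$ and $\widehat K/D_2$ are within $e\le1/2$ of one at $\theta$. Then*

$$\sqrt{D(\theta)}=(1+O(e))\Big(b+\sqrt{b^2+\delta}\Big),\qquad b^2\le \frac{X}{2N}.$$

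The extreme values of $b$ give

$$D_\pm:=\Big(\sqrt{\delta+X/2N}\pm\sqrt{X/2N}\Big)^2 .$$

**Theorem 1.** *Fix $N$, $\delta$, an affine class, and an MDP that restarts every $\tau$ steps. As $T\to\infty$, uniformly over admissible $\theta$ with $\widehat D(\theta)=\delta$,*

$$(1-o_P(1))D_-\le D(\theta)\le(1+o_P(1))D_+ .$$

This holds for any optimizer. Section 4.1 shows that ordinary gradient ascent with exact advantages reaches both ends.

### 3.2 AN IMPROVED CRITERION

The linear term disappears if we average over actions at each visited state:

$$\widetilde D(\theta):=\frac1N\sum_{\rm batch}\mathrm{kl}_s(\theta).$$

The states are still reused. With enough parameters, a policy can agree with $\pi$ on the whole batch and differ from it on most other states. No uniform bound on $D/\widetilde D$ is then possible. The gradient direction nevertheless obeys one.

For a nonnegative random variable $Y$, its upper $p$-quantile is $\sup\{t:\Pr(Y\ge t)\ge p\}$. Let $D_{(p)}(\theta)$ be this quantile for $Y=\frac T\tau\sum_t\mathrm{kl}_{s_t}(\theta)$, where the sum runs over a fresh segment. The mean of $Y$ is $D(\theta)$.

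**Theorem 2.** *Consider any sequence of restarting MDPs and affine classes with $n\to\infty$ and $d\ll n^2$. Suppose each advantage estimate is a fixed function of its own segment. Fix $p\in(0,1)$, and let $\omega_n\to\infty$ arbitrarily slowly. With high probability, every admissible multiple $\theta$ of $G$ satisfies*

$$D_{(p)}(\theta)\le\omega_n\Big(1+\frac dn\Big)\widetilde D(\theta).$$

*Consequently, for fixed $C_{\max}$, with high probability every such $\theta$ that obeys (2) satisfies*

$$\widetilde D(\theta)/C_{\max}\le D(\theta)\le2\omega_n(1+d/n)\widetilde D(\theta).$$

No moment or conditioning assumption is made. Intuitively, an update is invisible on the batch only if each segment's own gradient cancels the change that the other segments cause there. In $d$ dimensions, contributions that act this strongly on their own segments must also act on other segments, with relative mean square at least of order $1/d$. These effects accumulate over $n$ segments and become visible. They can all be absent when $d\gg n^2$, as in the birthday problem.

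## 4 RESULTS

### 4.1 SCALING LAW OF THE REALIZED DIVERGENCE

For $\sigma\in\{-1,1\}$ and $\gamma\in\{0,1\}$, let $\mathcal M(\sigma,\gamma)$ be the following one-state MDP, where $k=1,\dots,d$.

| Action | Probability under $\pi$ | Feature $\psi$ | Reward |
|---|---|---|---|
| $0$ | $1/2$ | $0$ | $-\sigma$ |
| $\pm k$ | $1/(4d)$ each | $\pm e_k$ | $\sigma\pm\gamma$ |

The reward has mean zero, so it is the exact advantage, and we use it as $\hat A$. Mixing is immediate, and (2) holds with $C_{\max}=1$. The Fisher matrix is a multiple of the identity, so the gradient is also the natural gradient.

**Theorem 3.** *Let $T\to\infty$ with $(\delta+d/N)\ln(2d)\ll T$, where $d$ is fixed or tends to infinity. In each case below, with high probability Algorithm 1 stops and all its iterates are admissible.*

*(a) On $\mathcal M(\pm1,0)$ its output has $D=(1+o_P(1))D_\pm$. Here $X$ converges in law to $\chi^2_d$ for fixed $d$, and $X/d\to1$ in probability if $d\to\infty$.*

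*(b) Suppose also that $N\delta\ge1$ and $d\gg N\sqrt{T\delta}$. On $\mathcal M(\sigma,1)$ the angle between $G$ and the true gradient tends to zero in probability, and yet*

$$D=(1+o_P(1))\frac{4d^2}{N^2T}\gg\delta\quad(\sigma=1),\qquad D=(1+o_P(1))\frac{N^2T\delta^2}{4d^2}\ll\delta\quad(\sigma=-1).$$

*For $\sigma=-1$ the gain in return is a fraction $(1+o_P(1))N\sqrt{T\delta}/(2d)$ of the gain from stopping at $D=\delta$.*

For large $d\gg N\delta$, part (a) gives $D_+\approx2d/N$ and $D_-\approx N\delta^2/(2d)$. The upper value does not depend on the threshold, and it decreases with $N$. No positive threshold can therefore keep the divergence at $O(\ln N)$ on this example unless $N\ln N=\Omega(d)$.

In a one-state MDP the surrogate is exact, so the overshoot is harmless. With memory it need not be.

**Corollary 1.** *Assume the conditions of Theorem 3(b) and $d^2\gg N^2T\ln(NT)$. There is a non-mixing MDP on which Algorithm 1, using immediate rewards as advantage estimates, lowers $J$ by $(1+o_P(1))T$. Stopping the same path at $D=\delta$ raises $J$ by $(1+o_P(1))\sqrt{T\delta}$.*

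### 4.2 A LOWER BOUND FOR EVERY ON-BATCH RULE

**Definition 1.** *An* on-batch rule *is a possibly randomized stopping rule that sees $N,T,d,\delta$, the batch with its advantages, and the action distributions of the current and earlier iterates at the states in the batch.*

This covers $\widehat D$, $\widehat K$, $\widetilde D$, the maximum on-batch KL, the clipped fraction, the effective sample size, and any combination of them.

**Theorem 4.** *Let $T\to\infty$ be even, let $n=NT/2$, and let $\Lambda\to\infty$ with $\delta(\Lambda+\ln n)\ll T$. Suppose that either (i) $\Lambda=d/n$, or (ii) $d\gg n^2$.*

*There are a two-action MDP that restarts every two steps, two random affine classes $\mathsf A$ and $\mathsf B$ of dimension $d$, and a deterministic optimization time $\lambda_*$ with the following properties. Advantages are exact, and $\mathsf B$ uses only two of its parameters.*

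1. *With high probability, all iterates up to time $\lambda_*$ are admissible.*
2. *At time $\lambda_*$, up to factors $1+o_P(1)$, we have $\widetilde D=\delta$ in both classes, $D=\delta$ in $\mathsf B$, and $D=D_{(1/2)}=\Lambda\delta$ in $\mathsf A$.*
3. *For large $T$, the probabilities that an on-batch rule stops before $\lambda_*$ in $\mathsf A$ and in $\mathsf B$ differ by at most $1/5$.*

A rule that spends its budget on $\mathsf B$, by reaching $\lambda_*$ with probability $3/4$, therefore overshoots by a factor $\Lambda$ on $\mathsf A$ with probability at least $1/2$. Case (i) matches the factor in Theorem 2. Case (ii) shows that its range of $d$ is also sharp: however small $\delta$ is, the true divergence can reach any level that is $o(T)$.

### 4.3 PRACTICAL CONSEQUENCES

The sampled criterion can break down once $d$ exceeds order $N\delta$. Even with accurate gradients, it can break down beyond order $N\sqrt{T\delta}$. For bounded restart periods, the exact on-batch KL extends the reliable range to order $NT$, and no on-batch rule extends it further.

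For the settings of Bouftini and Benzaouia ($N=16$, $T=1000$, $\delta=10$), these three scales are $160$, $1600$ and $16000$. Their policy network has more than $4000$ weights. Our bounds are worst-case and say nothing definite about those runs, but they give a reason to compare $\widehat D$ with the divergence on held-out trajectories.

## 5 RELATED WORK

**Monitoring divergence in policy optimization.** The closest work is Bouftini and Benzaouia [2026]. Their theorems concern population divergences, and our results address the step from those to the implemented rule. Earlier stopping rules appear in Achiam [2018], Dossa et al. [2021] and Sun et al. [2022]. Recent methods monitor the maximum token KL [Li et al., 2025] or the effective sample size [Fakoor et al., 2026]. The statistic $\widetilde D$ is the one used by Schulman et al. [2015]. The split (3) is the control variate of Schulman [2020], who compares the estimators for a fixed pair of distributions. Bhattacharjee et al. [2026] study the sample cost of a natural gradient step and report updates that exceed their KL budget on reference states.

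**Reusing data for evaluation.** Theorem 1 is a short calculation in the tradition of Wilks [1938] and Akaike [1974]. The new point is that the algorithm attains it. Koltchinskii and Mendelson [2015] bound empirical quadratic forms from below under a small-ball condition, uniformly over directions, when $n$ is at least of order $d$. Theorem 2 treats one data-dependent direction and needs only $n\gg\sqrt d$. Its proof uses the trace argument of Welch [1974] and Alon [2009], together with a theorem of Kleitman [1970]. Theorem 4 is related in spirit to the impossibility results of Gastpar et al. [2024] for generalization measures.

## 6 DISCUSSION AND LIMITATIONS

A threshold that depends only on the batch size and clipping range does not determine the size of a PPO update. The number of parameters also enters. Changing the statistic delays this effect, and Theorems 2 and 4 determine by how much.

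Our work has three limitations. First, we analyze one update of plain gradient ascent on affine policies, asymptotically. Adam, nonlinear parametrizations and active clipping bend the optimization path, and Theorem 2 does not cover them. Second, Theorem 2 uses independent segments rather than general mixing, and it excludes advantage estimates fitted to the same batch. Third, Theorem 4 does not apply to rules that inspect features or hold out data. Its case (i) matches the quantile form of Theorem 2, but satisfies (2) only with $C_{\max}=O_P(\ln n)$.

## A PROOF OF THEOREMS AND LEMMAS

### A.1 LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Almost surely $Z$ lies in the range of $F$. Cauchy–Schwarz gives $\langle\theta,Z\rangle^2\le2D_2X/N$, which is the bound on $b$.

Write $y=\sqrt{D_2}$ and $\widehat K=cy^2$, where $|c-1|\le e$. By (3), $cy^2-2by=\delta$, so

$$y=\frac{b+\sqrt{b^2+c\delta}}{c}=\frac{\delta}{\sqrt{b^2+c\delta}-b}.$$

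Replacing $c$ by $1$ changes this by a factor $1+O(e)$. This follows from the first expression when $b\ge0$ and from the second when $b<0$. Finally, $\sqrt D=(1+O(e))y$. □

*Proof of Theorem 1.* Let $\widehat F=\frac1N\sum_{\rm batch}\psi\psi^\top$. The law of large numbers over segments gives $\theta^\top\widehat F\theta=(1+o_P(1))\theta^\top F\theta$, uniformly in $\theta$. By (1) and (3), any admissible $\theta$ with $\widehat D=\delta$ satisfies

$$\delta\ge(2/3-o_P(1))D_2-\sqrt{2D_2X/N}.$$

Since $X=O_P(1)$, we get $D_2=O_P(1)$ uniformly.

There are finitely many reachable state-action pairs, and each has $\Omega(T)$ expected visits. Hence $\langle\theta,\psi\rangle=O_P(T^{-1/2})$ on all of them. By (1), both $D/D_2$ and $\widehat K/D_2$ tend to one. Apply Lemma 1, noting that $b+\sqrt{b^2+\delta}$ increases with $b$. □

### A.2 THEOREM 2

For segment $i$, let $v_i$ be its contribution to $G$, and let

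$$B_i:=\Big(\frac T\tau\sum_{t\in i}\mathbb E_{a\sim\pi}\,\psi(s_t,a)\psi(s_t,a)^\top\Big)^{1/2}.$$

The pairs $(B_i,v_i)$ are i.i.d., and $G=\sum_{i\le n}v_i$. Let $B_0$ and $v_1',v_2',\dots$ be independent copies. Let $q_p(g)$ be the upper $p$-quantile of $|B_0g|$ for a fixed vector $g$. Put

$$\widehat R^2:=\frac1n\sum_{i\le n}|B_iG|^2,\qquad \Gamma:=\sqrt{1+d/n}\;\widehat R .$$

Write $Y\lesssim\Gamma$ if $\Pr(Y>\omega_n\Gamma)\to0$ for every $\omega_n\to\infty$. This property is preserved by sums of a fixed number of terms.

By (1), an admissible $\theta=\lambda G$ has $D_{(p)}\le\lambda^2q_p(G)^2$ and $\widetilde D\ge\lambda^2\widehat R^2/3$. The first claim of the theorem therefore follows from $q_p(G)\lesssim\Gamma$. We need two lemmas.

**Lemma 2.** *Let $(B,u)$ be a random matrix and vector, with $u\in\mathbb R^d$ and $|Bu|\ge1$ almost surely. If $(B',u')$ is an independent copy, then $\mathbb E\min(1,|Bu'|^2)\ge1/(8d)$.*

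*Proof.* Set $x=B^\top Bu/|Bu|^2$. Then $\langle x,u\rangle=1$ and $|\langle x,u'\rangle|\le|Bu'|$. Take $4d$ independent copies and form $M_{ij}=\langle x_i,u_j\rangle$, which has rank at most $d$.

If the claim fails, each row satisfies

$$\Pr\Big(\sum_{j\ne i}M_{ij}^2\ge1\Big)\le\sum_{j\ne i}\mathbb E\min(1,M_{ij}^2)<\frac12 .$$

Some realization then has $k>2d$ rows whose off-diagonal squares sum to less than one. The principal submatrix on these rows has trace $k$ and squared Frobenius norm less than $2k$. Every square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$. The submatrix thus has rank greater than $k/2>d$, a contradiction. □

**Lemma 3.** *Let $B$ have the law of $B_1$, and let $u$ have the law of $v_1-v_1'$. They may depend on each other and on the batch in any way. Then $|Bu|\lesssim\Gamma$.*

*Proof.* Fix $\beta\in(0,1)$, and let $t_n$ be the upper $\beta$-quantile of $|Bu|$. Then

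$$\Pr(|Bu|>t_n)\le\beta\le\Pr(|Bu|\ge t_n).$$

Since $\beta$ is arbitrary, it suffices to show that $\Pr(\omega_n\Gamma<t_n)\to0$. This is trivial when $t_n=0$. Otherwise rescale all vectors so that $t_n=1$. Only the joint law of $(B,u)$ matters from here on, so we take this pair independent of the batch.

*Step 1: half of the batch detects $u$.* Define

$$\|z\|_i^2:=\sum_{1\le j\le i}|B_jz|^2,\qquad \Phi_i:=\mathbb E_u\min(1,\|u\|_i^2).$$

The sequence $\Phi_i$ is nondecreasing. Condition on $B_1,\dots,B_i$, and suppose $\Phi_i\le\beta/4$. Then $U=\{z:\|z\|_i^2\le1/2\}$ satisfies $\Pr(u\notin U)\le\beta/2$. Call a fixed matrix $C$ *weak* if

$$\mathbb E_u\big[\min(1,|Cu|^2)\,\mathbf 1_{u\in U}\big]<\frac{\beta}{32d}.$$

We claim that $\Pr(B\text{ is not weak})\ge\beta/4$. Otherwise the event

$$E=\{|Bu|\ge1,\ u\in U,\ B\text{ is weak}\}$$

has probability at least $\beta/4$. Given $E$, the law of $u$ is supported on $U$ and has density at most $4/\beta$ with respect to its original law. Two independent copies conditioned on $E$ would then have $\mathbb E\min(1,|Bu'|^2)<1/(8d)$, contradicting Lemma 2.

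For $u\in U$, adding $B_{i+1}$ increases $\min(1,\|u\|_i^2)$ by at least $\frac12\min(1,|B_{i+1}u|^2)$. So, while $\Phi_i\le\beta/4$, each step increases $\Phi_i$ by at least $\beta/(64d)$ with conditional probability at least $\beta/4$. Let $\ell=\lfloor n/2\rfloor$. Comparison with a binomial variable gives, with high probability,

$$\Phi_\ell\ge\min\Big(\frac\beta4,\frac{\beta^2\ell}{512d}\Big)\ge\frac{c}{1+d/n},\tag{4}$$

where $c>0$ depends only on $\beta$.

*Step 2: the other half cannot cancel.* Condition on the first $\ell$ segments, and assume (4). Write $\|\cdot\|=\|\cdot\|_\ell$, which is the Euclidean norm of a linear image. Put

$$H:=\frac{n}{1+d/n},\qquad \rho^2:=\max(1,H/\omega_n^2).$$

Since $d\ll n^2$, we have $H\to\infty$ and $\rho^2\ll H$. The event $\omega_n\Gamma<1$ implies $\|G\|\le\rho$. Resampling the remaining segments gives

$$\Pr(\|G\|\le\rho)^2\le\Pr\Big(\Big\|\sum_{j>\ell}u_j\Big\|\le2\rho\Big),\qquad u_j:=v_j-v_j'.\tag{5}$$

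By (4), the sum $\sum_{j>\ell}\min(1,\|u_j\|^2)$ has mean at least $cH/2$. Its variance is at most its mean, so it exceeds $cH/4$ with high probability. Its terms are at most one. We can therefore partition the indices greedily into $L\ge\lfloor cH/(44\rho^2)\rfloor\to\infty$ groups, each with $\sum\|u_j\|^2\ge10\rho^2$.

The $u_j$ are independent and symmetric, so we may multiply them by independent random signs and condition on the $u_j$. The signed sum $Y$ of a group satisfies

$$\mathbb E\|Y\|^2\ge10\rho^2,\qquad \mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2.$$

The Paley–Zygmund inequality gives $\Pr(\|Y\|^2\ge5\rho^2)\ge1/12$. Hence, with high probability, at least $L/24$ groups have $\|Y\|>2\rho$.

We now use Kleitman's theorem [1970]: if $k$ Euclidean vectors have norms greater than $r$, their sum with uniform random signs lies in any given closed ball of radius $r$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}$. Multiply each group sum by a further independent sign, which preserves the law of the total. Apply the theorem to the large groups with $r=2\rho$, conditioning on all other signs. The right side of (5) tends to zero, uniformly over the conditioning on which (4) holds. □

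*Proof of Theorem 2.* Fix an integer $k$, and put $V=\sum_{j\le k}(v_j-v_j')$ and $G^*=G-V$. Then $G^*$ is independent of $B_1,\dots,B_k$. By the triangle inequality and a union bound,

$$q_p(G)\le q_{p/2}(G^*)+q_{p/2}(V).$$

Lemma 3 gives $|B_iV|\lesssim\Gamma$ for $0\le i\le k$. Given everything except $B_0$, we have $|B_0V|\ge q_{p/2}(V)$ with probability at least $p/2$. Hence $q_{p/2}(V)\lesssim\Gamma$.

At most $n/\omega_n^2$ indices satisfy $|B_iG|>\omega_n\widehat R$. Exchangeability thus gives $|B_iG|\lesssim\Gamma$ for $1\le i\le k$, and so $\max_{1\le i\le k}|B_iG^*|\lesssim\Gamma$. By independence, this maximum is at least $q_{p/2}(G^*)$ except with probability at most $(1-p/2)^k$. Therefore

$$\limsup_n\Pr\big(q_p(G)>\omega_n\Gamma\big)\le(1-p/2)^k .$$

Letting $k\to\infty$ proves the first claim.

Under (2), the segment variable $Y$ that defines $D_{(p)}$ has mean $D$ and is at most $C_{\max}D$. Thus $\Pr(Y\ge D/2)\ge1/(2C_{\max})$, which gives $D\le2D_{(p)}$ for $p=1/(2C_{\max})$. The bound $\widetilde D\le C_{\max}D$ is immediate from (2). □

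### A.3 THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3.* Let $n_k$ count the occurrences of actions $\pm k$. Let $S_k$ be the count of $+k$ minus that of $-k$, and let $m=NT/(2d)$. Then

$$G_k=\sigma S_k+\gamma n_k,\quad Z=\frac SN,\quad F=\frac mN I,\quad X=\frac{|S|^2}{m},\quad b=\frac{\langle G,S\rangle}{\sqrt{2Nm}\,|G|}.$$

Since $m\gg\ln(2d)$, the Chernoff and Hoeffding bounds give

$$\max_k|n_k/m-1|=o_P(1),\qquad \max_k|S_k|=O_P\big(\sqrt{m\ln(2d)}\big).$$

Given the counts, the $S_k$ are independent sums of signs. For fixed $d$, the central limit theorem gives the $\chi^2_d$ limit. In general, $|S|^2$ has conditional mean $\sum n_k$ and variance at most $2\sum n_k^2$. Hence $X/d\to1$ in probability when $d\to\infty$.

For $\gamma=1$ we have $G_k=(1+o_P(1))m$ uniformly in $k$. So for both values of $\gamma$, $\|G\|_\infty^2/|G|^2=O_P(\ln(2d)/d)$. Since $D_2=T|\theta|^2/(4d)$, points on the ray satisfy

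$$\|\theta\|_\infty^2=O_P\big(D_2\ln(2d)/T\big).$$

Consider the initial part of the ray where $D_2\le4D_+=O_P(\delta+d/N)$. There $\|\theta\|_\infty=o_P(1)$. This part is therefore admissible with high probability, and both $D/D_2$ and $\widehat K/D_2$ tend to one uniformly on it.

Put $\bar b=\sqrt{X/2N}$, so that $D_+-2\bar b\sqrt{D_+}=\delta$. At the far end of this part, with high probability,

$$\widehat D\ge2D_+-4\bar b\sqrt{D_+}=2\delta .$$

The algorithm therefore stops earlier, at a point where Lemma 1 applies with $e=o_P(1)$.

If $\gamma=0$, then $b=\sigma\bar b$, which proves (a).

If $\gamma=1$, then

$$\langle G,S\rangle=\sigma|S|^2+\sum_kn_kS_k=\sigma dm(1+o_P(1))+O_P\big(\sqrt{dm^3}\big).$$

The hypotheses give $d^2\gg NT$, so $m\ll d$ and the last term is negligible. Hence $b=(1+o_P(1))\sigma b_0$, where $b_0:=d/(N\sqrt T)\gg\sqrt\delta$. Lemma 1 gives $\sqrt D=(2+o_P(1))b_0$ for $\sigma=1$, and $\sqrt D=(1+o_P(1))\delta/(2b_0)$ for $\sigma=-1$.

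Finally, $J(\pi_\theta)-J(\pi)=\frac T{2d}\sum_k\theta_k$. The true gradient is parallel to $(1,\dots,1)$, and so, asymptotically, is $G$. On the part of the ray considered, the gain is $(1+o_P(1))\sqrt{TD}$. This gives the remaining claims. □

*Proof of Corollary 1.* In $\mathcal M(1,1)$, let the state record the time and the running sum $Y$ of the signs of the actions. Policies ignore this state. Subtract $T$ from the last reward if the final sum is at least $b_0\sqrt T$.

The signs are independent, and $\mathbb E_{\pi_\theta}Y=\frac T{2d}\sum_k\theta_k$. By Hoeffding's inequality, the batch contains a penalty with probability at most $Ne^{-b_0^2/2}\to0$. The run is therefore unchanged with high probability.

At its output, $\mathbb EY=(2+o_P(1))b_0\sqrt T$, so the penalty has probability tending to one. The gain from the other rewards is $O_P(d/N)=o_P(T)$.

At $D=\delta$, instead, $\mathbb EY=(1+o_P(1))\sqrt{T\delta}\le b_0\sqrt T/2$ with high probability. The expected penalty is then at most $Te^{-b_0^2/8}\ll\sqrt{T\delta}$. The same bound holds under $\pi$. □

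### A.4 THEOREM 4

*Construction.* Each segment visits a state $s$ drawn uniformly from $n^3$ ordinary states, and then a special state $*$. The actions are $a=\pm1$, and $\pi$ is uniform. The reward is $\kappa a$ at ordinary states and $-a$ at $*$. These rewards are the exact advantages.

Put $k=d-1$, $v=n/k$ and $\zeta=\kappa(1+1/n)$. The features are

$$\psi(s,a)=a\,(1,w_s),\qquad \psi(*,a)=a\,(\zeta,0),$$

where the $w_s\in\mathbb R^k$ are drawn independently as in the table. The $\xi_s$ are standard normal.

| Case | $\kappa$ | $w_s$ in $\mathsf A$ | $w_s$ in $\mathsf B$ |
|---|---|---|---|
| (i) | $1/d$ | $\mathcal N(0,I/k)$ | $(1+\sqrt v\,\xi_s)e_1/\sqrt n$ |
| (ii) | $\Lambda^{-1/2}$ | uniform on $\{e_1,\dots,e_k\}$ | $e_1/\sqrt n$ |

The batch is independent of the features. With high probability its ordinary states $s_1,\dots,s_n$ are distinct, and we condition on such a batch.

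Let $W=\sum_iw_{s_i}$. Then $G=\kappa(-1,W)$. The path is $\theta=\lambda(-1,W)$, where $\lambda$ is the same deterministic multiple of elapsed optimization time in both classes. Along it,

$$\pi_\theta(a|s)=\frac{1+a\lambda f(s)}2,\qquad f(s)=\langle w_s,W\rangle-1,\qquad f(*)=-\zeta .$$

While the iterates are admissible, an on-batch rule thus learns only $(f(s_i))_{i\le n}$ about the class.

*Indistinguishability in case (i).* Let $R=|W|/\sqrt n$. In both classes, the Gaussian deviations $w_{s_i}-W/n$ are independent of $W$. Projecting them onto $W$ shows that, given $R$,

$$\big(f(s_i)\big)_i\ \overset{\rm law}{=}\ \big(R^2-1+R\sqrt v\,(g_i-\bar g)\big)_i,\tag{6}$$

where the $g_i$ are independent standard normals with average $\bar g$. This conditional law is the same in the two classes. The total variation distance between the observations is therefore at most that between the two laws of $R$.

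In $\mathsf A$, $kR^2$ has law $\chi^2_k$. By Stirling's formula and Scheffé's lemma, $\sqrt k(R-1)$ converges in total variation to $\mathcal N(0,1/2)$. In $\mathsf B$, $R$ has the law of $|1+g/\sqrt k|$ with $g$ standard normal, so the limit is $\mathcal N(0,1)$. The two limiting densities cross at $\pm\sqrt{\ln2}$, and their distance is

$$\Pr\big(\sqrt{\ln2}<|g|<\sqrt{2\ln2}\big)<0.17 .$$

*Indistinguishability in case (ii).* In $\mathsf B$, $f$ vanishes at all ordinary states. In $\mathsf A$, the vectors $w_{s_i}$ are distinct with probability at least $1-n^2/k\to1$. On that event $f(s_i)=0$ for all $i$, and $f(s)\in\{-1,0\}$ at every ordinary state. The distance between the observations tends to zero.

*Divergences.* In case (i), $v=(1+o(1))/\Lambda$ and $\zeta^2\ll v$. By (6), the batch average of $f^2$ over ordinary states is $(1+o_P(1))v$. Given $W$, the values at unvisited states are independent. In $\mathsf A$ they have law $\mathcal N(-1,R^2v)$. In $\mathsf B$ they are normal, with variance $R^2v$ and mean $O_P(k^{-1/2})=o_P(\sqrt v)$.

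In case (ii), $\zeta^2=(1+o(1))/\Lambda$. In $\mathsf A$, $f=-1$ on all but a vanishing fraction of ordinary states.

In both cases, then, the average of $f(s)^2+\zeta^2$ over ordinary states is:

- $(1+o_P(1))/\Lambda$ over the batch, in both classes;
- $(1+o_P(1))/\Lambda$ over all ordinary states in $\mathsf B$;
- $1+o_P(1)$ over all ordinary states in $\mathsf A$, where the median is also $1+o_P(1)$.

Gaussian tail bounds in case (i), and boundedness in case (ii), give $\max f^2=O_P(1+\ln n/\Lambda)$. Set $\lambda_*^2=4\Lambda\delta/T$. Then

$$\lambda_*^2\max f^2=O_P\big(\delta(\Lambda+\ln n)/T\big)=o_P(1),$$

which proves property 1.

By (1), $\mathrm{kl}_s=(1+o_P(1))\lambda_*^2f(s)^2/2$ uniformly at time $\lambda_*$. Summing over the $T/2$ segments of a trajectory gives property 2.

Finally, on the event in property 1, stopping before $\lambda_*$ is a randomized function of the batch and $(f(s_i))_i$. Its probabilities in the two classes differ by at most $0.17+o(1)$, which proves property 3. □
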